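\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{algorithm,algorithmic}
\usepackage{amsfonts,amsmath,amssymb,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\noindent {\em Proof:}}{\hspace*{\fill}\mbox{$\diamond$}\par\medskip}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\TNorm}[1]{\left\|#1\right\|_2}
\newcommand{\TNormS}[1]{\left\|#1\right\|_2^2}
\newcommand{\FNorm}[1]{\left\|#1\right\|_F}
\newcommand{\FNormS}[1]{\left\|#1\right\|_F^2}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\title{Spectrally Bounded ReLU Networks with Two Hidden Layers Need $n^{2-\delta}$ Samples at Inverse-Polylogarithmic Margin:\\ The Element-wise Sparsification Bound Is Nearly Tight}
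\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given $\mat X\in\R^{n\times n}$ with $\FNormS{\mat X}\le r$, element-wise sampling produces a sketch with $\widetilde O(nr/\gamma^2)$ entries and spectral error $\gamma$. The same count appears in spectrally normalized margin bounds for ReLU networks, whereas the known lower bounds lack the factor $n$. We show that almost all of this factor is necessary. Let $\delta\in(0,1)$, let $n$ be large, and let $1\le r\le n$ and $\gamma\le(\ln n)^{-7/\delta}$. Consider networks with two hidden layers of width $n$, all spectral norms at most one, and first weight matrix within Frobenius distance $\sqrt r$ of a suitable fixed matrix. We prove that they shatter $n^{-\delta}\min\{nr/\gamma^2,n^2\}$ unit vectors with margin $\gamma$. Taking $r=n$, every algorithm that learns spectrally bounded networks at such a margin needs $\Omega(n^{2-\delta})$ samples in the worst case, although $O(n/\gamma^2)$ samples suffice with one hidden layer. The proof stores Reed--Muller codewords in the columns of $\mat X$ and decodes them with two layers. The exponent at constant margin remains open.
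\end{abstract}

\section{Introduction}

Achlioptas and McSherry~\cite{AM07} showed that a random sample of the entries of a matrix can stand in for the matrix in later computations. After the refinements of~\cite{DZ11,AKL13}, Kundu and Drineas~\cite{KD14} gave a short proof that $O(n\FNormS{\mat X}\gamma^{-2}\ln n)$ sampled entries approximate any $\mat X\in\R^{n\times n}$ to spectral error $\gamma$; see~\cite{BKKS21} for later work. The factor $n$ pays for a guarantee that covers all input vectors and all uses of the output. Suppose instead that the inputs are known in advance, and that each passes through a short computation from which we read a single sign. Is the factor $n$ still needed, or can a much smaller summary of $\mat X$ be tailored to the data?

When the computation is a neural network, this is the question of whether the standard norm-based generalization bounds are tight. Take unit inputs, constant depth, width $n$, margin $\gamma$, and weight matrices with spectral norm at most one and squared Frobenius norm at most $r$. Then $\widetilde O(nr/\gamma^2)$ samples suffice. This follows from the bound of Bartlett, Foster and Telgarsky~\cite{BFT17}, whose proof also uses random sparsification, and it was obtained by other methods in~\cite{NBS18,AGNZ18}. Further upper bounds under Frobenius norm constraints appear in~\cite{GRS18,SC26}. To our knowledge, the best lower bounds for ReLU networks have order $r/\gamma^2$, and hence $n/\gamma^2$ when only the spectral norms are bounded~\cite{BFT17,GRS18,VSS22}. With one hidden layer the smaller answer is the correct one~\cite{GRS18,VSS22}. In that case the dependence on the width stays logarithmic even if $r$ only bounds the squared distance to a fixed initialization~\cite{DG24}. The closest earlier lower bounds are those of Daniely and Granot~\cite{DG24} and Magen and Shamir~\cite{MS23}. They obtain a dependence on the size by following the matrix with a specially designed Lipschitz function of all its outputs, in place of an element-wise activation.

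Theorem~\ref{thm:main} shows that one additional ReLU layer makes the sparsification count correct up to a factor $n^{\delta}$, for every $1\le r\le n$ and every $\gamma\le(\ln n)^{-7/\delta}$. Thus, among bounds that are polynomial in $1/\gamma$ and $\ln n$, the optimal exponent of the width for spectrally bounded networks is one with one hidden layer, and two at every larger constant depth. In the worst case, spectral normalization with an inverse-polylogarithmic margin can require nearly as many samples as the network has parameters.

The proof uses locally decodable codes~\cite{KT00}. Each column of $\mat X$ holds the Fourier transform of a Reed--Muller codeword, and an input names a column and a position $z$. The first hidden layer translates the codeword so that $z$ moves to the origin. The second evaluates the parity checks of all lines through the origin, each of which reveals the symbol at $z$. These lines cover the whole codeword, so the whole norm of the column contributes to the margin.

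Several ingredients are borrowed. Decoding along lines goes back to~\cite{BF90}, and locally decodable codes were linked to Rademacher-type quantities in~\cite{BNR12,BDG19}. Our translation step is a discrete form of Fourier holography~\cite{Str65}. We control the spectral norm with the barrier method of~\cite{BSS12}, applied to random vectors as in~\cite{SV13}.

\section{Our Result}

Algorithm~1 builds the networks used in the lower bound. Theorem~\ref{thm:main} compares the number of labels that they store with the size of the element-wise sketch.

\subsection{Notation}

Matrices and vectors are set in boldface, $\e_i$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. We write $\TNorm{\cdot}$ for the spectral or Euclidean norm and $\FNorm{\cdot}$ for the Frobenius norm. The function $\sigma(t)=\max\{t,0\}$, the absolute value, and the product $\circ$ act on vectors entry by entry. A \emph{network} of width $n$ is a function
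$$f(\x)=\uu^T\sigma\big(\mat W_2\,\sigma(\mat W_1\x)\big),\qquad \mat W_1,\mat W_2\in\R^{n\times n},\quad \uu\in\R^n.$$
Smaller matrices and vectors are padded with zeros. The network is \emph{spectrally bounded} if $\TNorm{\mat W_1}$, $\TNorm{\mat W_2}$ and $\TNorm{\uu}$ are at most one. A family of networks \emph{shatters} $\x_1,\dots,\x_P$ \emph{with margin} $\gamma$ if, for all signs $y_1,\dots,y_P$, some member $f$ satisfies $y_if(\x_i)\ge\gamma$ for every $i$.

Fix $\mat W_0$, $\mat W_2$ and $\uu$ of norm at most one, and consider the family of spectrally bounded networks with
\begin{equation}\label{eqn:family}
\mat W_1=\mat W_0+\mat X,\qquad \FNormS{\mat X}\le r.
\end{equation}
Let $D(n,r,\gamma)$ be the largest number of unit vectors that a family of this form shatters with margin $\gamma$. Only $\mat X$ varies within the family. A lower bound on $D$ therefore applies to the class of all spectrally bounded networks as well. It also applies at any greater depth, since identity layers can be inserted after the second hidden layer.

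For the construction, $q\ge8$ is a power of two, $\ell\ge1$ is an integer, $V=\Fq^{\ell}$, and
$$N=q^\ell,\qquad K=\binom{\ell+q-2}{\ell},\qquad \Lambda=\frac{N-1}{q-1}.$$
Note that $K\ge7$ and $N/q\le\Lambda\le2N/q$. Let $\mathcal P$ be the $K$-dimensional space of polynomials over $\Fq$ in $\ell$ variables with total degree at most $q-2$. Let $\Tr:\Fq\to\mathbb F_2$ be the field trace. The Walsh matrix $\mat F\in\R^{V\times V}$, with entries $\mat F_{\xi z}=N^{-1/2}(-1)^{\Tr(\xi\cdot z)}$, is symmetric and orthogonal. The \emph{punctured lines} $\{ty:t\in\Fq\setminus\{0\}\}$, for $y\ne0$, partition $V\setminus\{0\}$ into $\Lambda$ sets. Their indicator vectors are the rows of a matrix $\mat L\in\R^{\Lambda\times N}$, which satisfies $\TNormS{\mat L}=q-1$ and $\mat L\e_0=\mathbf 0$.

\subsection{Algorithm}

Algorithm~1 turns $M$ polynomials into a network. The polynomials affect only the first $M$ columns of $\mat W_1$.

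\begin{algorithm}[ht]
\caption{Writing Codewords into a Network}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $q$, $\ell$, an integer $1\le M\le N$, a scale $\theta\in(0,1]$, and $g_1,\dots,g_M\in\mathcal P$.
\STATE \textbf{Encode:} define $\mat H\in\{\pm1\}^{V\times[M]}$ by $\mat H_{za}=(-1)^{\Tr(g_a(z))}$.
\STATE \textbf{First layer:} with $B=4q$ and $\alpha=\theta/(2B\sqrt N)$, set
$$\mat W_1=\alpha\begin{pmatrix}\mat F\mat H&B\sqrt N\,\mat F&\mathbf 0\\-\mat F\mat H&-B\sqrt N\,\mat F&\mathbf 0\\ \mathbf 0&\mathbf 0&\sqrt N\end{pmatrix}.$$
Write $\mat W_1=\mat W_0+\mat X$, where $\mat X$ keeps the first $M$ columns and $\mat W_0$ keeps the rest.
\STATE \textbf{Second layer:} let $\tau_0=-q$ and $c_0=-1$. For $j\in[q-1]$, let $\tau_j=2j-q-1$ and $c_j=2(-1)^{j-1}$. For $0\le j<q$ and $\lambda\in[\Lambda]$, row $(j,\lambda)$ of $\mat W_2$ and entry $(j,\lambda)$ of $\uu$ are
$$\frac1{2q}\left(\e_\lambda^T\mat L\mat F,\ \ \e_\lambda^T\mat L\mat F,\ \ -\frac{\tau_j}{\sqrt N}\right)\qquad\mbox{and}\qquad\frac{c_j}{2\sqrt{q\Lambda}}.$$
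\STATE \textbf{Output:} the network $f$, and the unit vectors $\x_{a,z}=(\e_a,\e_z,1)/\sqrt3\in\R^{M+N+1}$ for $a\in[M]$ and $z\in V$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\ell\ge1$ and $n\ge3\cdot8^\ell$ be integers, and let $\kappa=125\,n^{3/\ell}$. If $1\le r\le n$ and $0<\gamma\le1/\kappa$, then
$$\frac{1}{72\,(8\ell)^\ell}\min\left\{\frac{nr}{\kappa^2\gamma^2},\,n^2\right\}\ \le\ D(n,r,\gamma)\ \le\ C\min\left\{\frac{nr}{\gamma^2},\,n^2\right\}\ln^2\frac n\gamma,$$
where $C$ is an absolute constant.
\end{theorem}

\noindent The lower bound is our contribution. The upper bound is a routine consequence of~\cite{KD14}. Different choices of the code give the following forms of the lower bound.

\begin{corollary}\label{cor:regimes}
Let $1\le r\le n$, $\gamma>0$ and $T=\min\{nr/\gamma^2,n^2\}$. Let $\Gamma=\exp(C'\sqrt{\ln n\,\ln\ln n})$ for a suitable absolute constant $C'$. For fixed $\delta\in(0,1)$ and $A>0$, and all sufficiently large $n$:
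\begin{enumerate}
\item[\textbf{(i)}] if $\gamma\le(\ln n)^{-7/\delta}$, then $D(n,r,\gamma)\ge T/n^{\delta}$;
\item[\textbf{(ii)}] if $\gamma\le1/\Gamma$, then $D(n,r,\gamma)\ge T/\Gamma$;
\item[\textbf{(iii)}] $D(n,n,n^{-\delta})\ge c_\delta n^2$, where $c_\delta>0$ depends only on $\delta$;
\item[\textbf{(iv)}] $D(n,n,\gamma_A)\ge n(\ln n)^A$, where $\gamma_A>0$ depends only on $A$.
\end{enumerate}
\end{corollary}

\noindent Part (iv) is all that we prove for margins independent of $n$, and we do not determine the exponent of $n$ in that regime. The next corollary applies to every learning algorithm and to every method of compression.

\begin{corollary}\label{cor:learning}
Let $P=D(n,r,\gamma)\ge1$. There are a family of the form~(\ref{eqn:family}) and a set $S$ of $P$ unit vectors with the following properties. Call a network $f$ in the family a \emph{target} if $\abs{f}\ge\gamma$ on $S$, and label each point by the sign of $f$.
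\begin{enumerate}
\item[\textbf{(i)}] Every learning algorithm that receives at most $P/2$ labeled uniform samples from $S$ has expected error at least $1/4$ on $S$ for some target.
\item[\textbf{(ii)}] If every target has a $b$-bit summary from which a fixed decoder predicts at least three quarters of its labels correctly, then $b\ge P/6$. The encoder and the decoder may both know $S$.
\end{enumerate}
\end{corollary}

\noindent A matrix in $\R^{n\times n}$ of spectral norm at most one has Frobenius norm at most $\sqrt n$, and its row norms sum to at most $n$. Consider sample bounds for spectrally bounded networks that are otherwise polynomial in $1/\gamma$ and $\ln n$. The case $r=n$ shows that such bounds need the square of the width, the fourth power of the largest Frobenius norm, or the square of the largest $(2,1)$-norm of~\cite{BFT17}, whichever quantity they are stated in. The case $r=1$ shows that networks within Frobenius distance one of an initialization can need $\Omega(n^{1-\delta})$ samples at margin $(\ln n)^{-7/\delta}$. Hence the logarithmic dependence on the width proved in~\cite{DG24} does not extend to a second hidden layer.

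We also determine the Rademacher complexity under Schatten norm constraints, up to a factor $n^{o(1)}$. Let $\mathcal R_m(n,p)$ be the supremum, over $\x_1,\dots,\x_m$ in the unit ball, of $\mathbb E\sup_f\frac1m\sum_i\varepsilon_if(\x_i)$. Here the $\varepsilon_i$ are independent uniform signs, and $f$ ranges over all networks of width $n$ in which $\TNorm{\uu}\le1$ and both matrices have Schatten $p$-norm at most one. The lower bound of~\cite{GRS18} has order $n^{1/2-1/p}/\sqrt m$. The true exponent is twice as large.

\begin{corollary}\label{cor:rademacher}
For all sufficiently large $n$, all $2\le p\le\infty$, and all $m\ge n^2$,
$$\frac{n^{1-2/p}}{\Gamma^2\sqrt m}\ \le\ \mathcal R_m(n,p)\ \le\ \frac{4\,n^{1-2/p}}{\sqrt m}.$$
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}

We begin with the published results that the proof needs. The first is the square case of the sparsification theorem, with failure probability $1/2$.

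\begin{theorem}[Theorem 1 of~\cite{KD14}]\label{thm:KD}
Let $\mat X\in\R^{n\times n}$ and $0<\epsilon\le\FNorm{\mat X}$. Draw $s\ge6n\ln(4n)\FNormS{\mat X}/\epsilon^2$ independent positions $(i_t,j_t)$ from the distribution
$$p_{ij}=\frac12\left(\frac{\mat X_{ij}^2}{\FNormS{\mat X}}+\frac{\abs{\mat X_{ij}}}{\sum_{k,l}\abs{\mat X_{kl}}}\right).$$
With probability at least $1/2$, the matrix $\frac1s\sum_t(\mat X_{i_tj_t}/p_{i_tj_t})\e_{i_t}\e_{j_t}^T$ is within $\epsilon$ of $\mat X$ in spectral norm.
\end{theorem}

\noindent For a symmetric matrix $\mat A$ and a number $b>\lambda_{\max}(\mat A)$, put $\Phi^b(\mat A)=\trace\big((b\mat I-\mat A)^{-1}\big)$.

\begin{theorem}[Upper barrier shift lemma of~\cite{BSS12}]\label{thm:BSS}
Let $b>\lambda_{\max}(\mat A)$, let $\Delta>0$, and let $\mat R=((b+\Delta)\mat I-\mat A)^{-1}$. If a vector $\h$ satisfies
$$U(\h):=\frac{\h^T\mat R^2\h}{\Phi^b(\mat A)-\Phi^{b+\Delta}(\mat A)}+\h^T\mat R\h\le1,$$
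then $\lambda_{\max}(\mat A+\h\h^T)<b+\Delta$ and $\Phi^{b+\Delta}(\mat A+\h\h^T)\le\Phi^b(\mat A)$.
\end{theorem}

\noindent We also use the Sauer--Shelah lemma~\cite{Sau72}: a subset of $\{\pm1\}^P$ with more than $\sum_{i\le d}\binom Pi$ elements takes all sign patterns on some $d+1$ coordinates. We combine it with the entropy bound
\begin{equation}\label{eqn:entropy}
\sum_{i\le P/4}\binom Pi\le2^{0.82P}.
\end{equation}

For $g\in\mathcal P$, the \emph{codeword} of $g$ is the vector $\h\in\{\pm1\}^V$ with $\h(z)=(-1)^{\Tr(g(z))}$. Our first lemma collects standard properties of these vectors.

\begin{lemma}\label{lem:code}
Every codeword satisfies $\prod_{t\in\Fq\setminus\{0\}}\h(z+ty)=\h(z)$ for all $z,y\in V$. If $g$ is uniform in $\mathcal P$, then any four distinct coordinates of $\h$ are independent uniform signs. There is also a set $J\subseteq V$ of size $K$ on which all the coordinates of $\h$ are independent uniform signs.
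\end{lemma}
\begin{Proof}
The polynomial $t\mapsto g(z+ty)$ has degree at most $q-2$, and $\sum_{t\in\Fq}t^j=0$ for $0\le j\le q-2$. Hence $\sum_{t\in\Fq}g(z+ty)=0$. The trace is additive, so $\prod_{t\in\Fq}\h(z+ty)=1$, which is the first claim.

Given four distinct points, some product of three affine functions equals one at a prescribed point and vanishes at the other three. Since $3\le q-2$, evaluation at the four points maps $\mathcal P$ linearly onto $\Fq^4$. The four values of $g$ are therefore independent and uniform. The trace takes each of its two values equally often, which gives the second claim.

A polynomial of degree less than $q$ that vanishes on $V$ is zero. Thus the evaluation functionals span the dual of $\mathcal P$, and we let $J$ index a basis among them.
\end{Proof}

\noindent Call the matrix $\mat H$ of Algorithm~1 \emph{good} if
\begin{equation}\label{eqn:good}
\TNormS{\mat H}\le16N\qquad\mbox{and}\qquad\sum_{\xi\in V}(\mat F\h)(\xi)^4\le12N\ \mbox{ for every column $\h$ of $\mat H$}.
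\end{equation}
The next lemma shows that good matrices realize all labelings of a large set of positions.

\begin{lemma}\label{lem:shatter}
Let $1\le M\le N$. There is a set $\Omega\subseteq V\times[M]$ with $\abs{\Omega}\ge MK/4$ such that every sign pattern on $\Omega$ is the restriction of a good matrix.
\end{lemma}
\begin{Proof}
Draw $g_1,\dots,g_M$ independently and uniformly from $\mathcal P$, with codewords $\h_1,\dots,\h_M$. We first show that $\mat H$ is good with probability at least $2^{-M}$. Let $\mat A_a=\sum_{i\le a}\h_i\h_i^T$ and $b_a=8N+8a$, and consider the invariant
\begin{equation}\label{eqn:invariant}
\lambda_{\max}(\mat A_a)<b_a,\qquad\Phi^{b_a}(\mat A_a)\le1/8.
\end{equation}
It holds for $a=0$. Condition on the first $a$ codewords and suppose that it holds for $a$. We apply Theorem~\ref{thm:BSS} with $\mat A=\mat A_a$, $b=b_a$ and $\Delta=8$. If $\mu_1,\dots,\mu_N$ are the eigenvalues of $\mat A$, then
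$$\Phi^b(\mat A)-\Phi^{b+8}(\mat A)=\sum_{i=1}^N\frac{8}{(b-\mu_i)(b+8-\mu_i)}\ge8\trace(\mat R^2),$$
and $\trace(\mat R)\le\Phi^b(\mat A)\le1/8$. Lemma~\ref{lem:code} gives $\mathbb E(\h_{a+1}\h_{a+1}^T)=\mat I$, so $\mathbb E\,U(\h_{a+1})\le1/4$. By Markov's inequality, the invariant passes to $a+1$ with probability at least $3/4$.

By four-wise independence, each coordinate of $\mat F\h_{a+1}$ has fourth moment $3-2/N$. Hence $\h_{a+1}$ satisfies the second condition in~(\ref{eqn:good}) with probability at least $3/4$. Both events occur with conditional probability at least $1/2$, so they occur at all $M$ steps with probability at least $2^{-M}$. In that case $\TNormS{\mat H}<8N+8M\le16N$, and $\mat H$ is good.

The restriction of $\mat H$ to $J\times[M]$ is uniform over all $2^{MK}$ sign patterns. Good matrices therefore produce at least $2^{MK-M}\ge2^{6MK/7}$ of these patterns, where we used $K\ge7$. Since $6/7>0.82$, eqn.~(\ref{eqn:entropy}) and the Sauer--Shelah lemma yield $\Omega$.
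\end{Proof}

\noindent We now bound the norms of the network.

\begin{lemma}\label{lem:norms}
If $\mat H$ is good, then the network of Algorithm~1 is spectrally bounded, $\TNorm{\mat W_0}\le1$, and $\FNormS{\mat X}\le\theta^2M$. Its input dimension and both hidden widths are at most $2N+1$.
\end{lemma}
\begin{Proof}
The three dimensions are $M+N+1$, $2N+1$ and $q\Lambda\le2N$. The last row and column of $\mat W_1$ form a separate diagonal block. Since $B\ge4$,
$$\TNormS{\mat W_1}\le\max\left\{2\alpha^2\big(\TNormS{\mat H}+B^2N\big),\ \alpha^2N\right\}\le\theta^2\,\frac{16+B^2}{2B^2}\le1.$$
Setting columns to zero cannot increase the spectral norm, so $\TNorm{\mat W_0}\le1$. Also, $\FNormS{\mat X}=2\alpha^2NM\le\theta^2M$.

Each of the first two block columns of $2q\mat W_2$ is a stack of $q$ copies of $\mat L\mat F$, and has squared norm $q(q-1)$. Because $\abs{\tau_j}\le q$, the last column has squared norm at most $q^3\Lambda/N\le2q^2$. Thus $4q^2\TNormS{\mat W_2}\le2q(q-1)+2q^2\le4q^2$. Finally, $\abs{c_j}\le2$ gives $\TNorm{\uu}\le1$.
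\end{Proof}

\noindent The main step is to show that the network decodes every entry of $\mat H$ with a margin that does not depend on $N$.

\begin{lemma}\label{lem:margin}
If $\mat H$ is good, then $\mat H_{za}\,f(\x_{a,z})\ge\theta/(5q)^3$ for all $a\in[M]$ and $z\in V$.
\end{lemma}
\begin{Proof}
Let $\h$ be column $a$ of $\mat H$, let $\widehat\h=\mat F\h$, and let $\bm\chi=\sqrt N\,\mat F\e_z\in\{\pm1\}^V$. Put $\mathbf v=\widehat\h+B\bm\chi$. The first hidden layer equals
$$\sigma(\mat W_1\x_{a,z})=\frac{\alpha}{\sqrt3}\left(\sigma(\mathbf v),\ \sigma(-\mathbf v),\ \sqrt N\right).$$
Since $\sigma(\mathbf v)+\sigma(-\mathbf v)=\abs{\mathbf v}$ and $\sigma$ is positively homogeneous,
\begin{equation}\label{eqn:output}
f(\x_{a,z})=\frac{\alpha}{4\sqrt3\,q\sqrt{q\Lambda}}\sum_{\lambda=1}^{\Lambda}\psi\big((\mat L\mat F\abs{\mathbf v})_\lambda\big),\qquad\mbox{where }\ \psi(t)=\sum_{j=0}^{q-1}c_j\,\sigma(t-\tau_j).
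\end{equation}

We first compute $\mat F\abs{\mathbf v}$. The entries of $\bm\chi$ are signs and $\abs t=t+2\sigma(-t)$, so
$$\abs{\mathbf v}=\big|B\mathbf 1+\bm\chi\circ\widehat\h\big|=B\mathbf 1+\bm\chi\circ\widehat\h+\bm\rho,\qquad\mbox{where }\ \bm\rho=2\sigma\big(-B\mathbf 1-\bm\chi\circ\widehat\h\big).$$
The inequality $\abs t-B\le t^2/(4B)$ gives $0\le\bm\rho(\xi)\le\widehat\h(\xi)^2/(2B)$. By~(\ref{eqn:good}),
\begin{equation}\label{eqn:rho}
\TNormS{\bm\rho}\le3N/B^2.
\end{equation}
Next, $\mat F_{y\xi}\,\bm\chi(\xi)=\mat F_{y+z,\xi}$ and $\mat F^2=\mat I$. Hence $\mat F(\bm\chi\circ\widehat\h)$ is the translated codeword $\h^z$, defined by $\h^z(y)=\h(z+y)$. Moreover, $\mat F\mathbf 1=\sqrt N\,\e_0$, and $\mat L$ maps this vector to zero. Therefore
\begin{equation}\label{eqn:lines}
\mat L\mat F\abs{\mathbf v}=\mat L\h^z+\mat L\mat F\bm\rho.
\end{equation}

We now examine $\psi$. It vanishes for $t\le-q$ and has slope $-1$ on $[-q,1-q]$. After that its slope alternates between $+1$ and $-1$, changing at $\tau_1,\dots,\tau_{q-1}$, which are two units apart. Thus $\psi$ is $1$-Lipschitz on $\R$, and $\psi(2j-q-1)=(-1)^j$ for $j\in[q]$.

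Each entry $(\mat L\h^z)_\lambda$ is a sum of $q-1$ signs whose product is $\h(z)$, by Lemma~\ref{lem:code}. If $k$ of these signs are negative, the sum is $2(q-k)-q-1$. Since $q$ is even,
$$\psi\big((\mat L\h^z)_\lambda\big)=(-1)^{q-k}=(-1)^k=\h(z)\qquad\mbox{for every }\lambda.$$
The punctured lines are disjoint. So eqns.~(\ref{eqn:rho}) and~(\ref{eqn:lines}) and the Cauchy--Schwarz inequality give
$$\abs{\sum_{\lambda=1}^\Lambda\psi\big((\mat L\mat F\abs{\mathbf v})_\lambda\big)-\Lambda\,\h(z)}\le\sum_{y\ne0}\abs{(\mat F\bm\rho)(y)}\le\frac{\sqrt{3N(N-1)}}{4q}\le\frac{N-1}{2q}\le\frac\Lambda2.$$
Substituting in eqn.~(\ref{eqn:output}), with $\alpha=\theta/(8q\sqrt N)$ and $\Lambda\ge N/q$, we obtain
$$\h(z)f(\x_{a,z})\ge\frac{\theta}{64\sqrt3\,q^2}\sqrt{\frac{\Lambda}{qN}}\ge\frac{\theta}{64\sqrt3\,q^3}\ge\frac{\theta}{(5q)^3}.$$
\end{Proof}

\noindent The weights $\mat W_0,\mat W_2,\uu$ and the vectors $\x_{a,z}$ do not depend on the polynomials. Lemmas~\ref{lem:shatter}--\ref{lem:margin} thus show that one family of the form~(\ref{eqn:family}) shatters $\{\x_{a,z}:(z,a)\in\Omega\}$. For $1\le M\le N$ and $\theta\in(0,1]$, we have proved
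\begin{equation}\label{eqn:core}
D(n,r,\gamma)\ge\frac{MK}{4}\qquad\mbox{whenever}\quad n\ge3N,\quad r\ge\theta^2M,\quad\gamma\le\frac{\theta}{(5q)^3}.
\end{equation}

To obtain the lower bound of Theorem~\ref{thm:main}, let $q$ be the largest power of two with $q^\ell\le n/3$. Then $q\ge8$, $(5q)^3\le\kappa$, and
$$N>\frac{n}{3\cdot2^\ell},\qquad K\ge\frac{(q-1)^\ell}{\ell!}\ge\frac{N}{(2\ell)^\ell}\ge\frac{n}{3(4\ell)^\ell}.$$
Take $\theta=\kappa\gamma\le1$ and $M=\lfloor\min\{r/\theta^2,N\}\rfloor$. The minimum is at least one, so $M$ is at least half of it. The conditions of~(\ref{eqn:core}) hold, and
$$D(n,r,\gamma)\ge\frac18\min\left\{\frac r{\theta^2},\frac{n}{3\cdot2^\ell}\right\}\frac{n}{3(4\ell)^\ell}\ge\frac1{72\,(8\ell)^\ell}\min\left\{\frac{nr}{\kappa^2\gamma^2},n^2\right\}.$$

For the upper bound, suppose that a family shatters $P$ unit vectors with margin $\gamma$, and choose a matrix $\mat X$ for each of the $2^P$ labelings. On a unit input, the output of the network is a $1$-Lipschitz function of $\mat X$ in the spectral norm. The chosen matrices are therefore pairwise at least $2\gamma$ apart. Let
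$$s=\min\left\{\left\lceil24nr\ln(4n)/\gamma^2\right\rceil,\ n^2\right\}.$$
Each chosen $\mat X$ is within $\gamma/2$ of a matrix with at most $s$ nonzero entries. This is immediate if $s=n^2$ or $\FNorm{\mat X}<\gamma/2$, and otherwise it follows from Theorem~\ref{thm:KD}.

The entries of the sparse matrix have absolute value at most $\TNorm{\mat X}+\gamma/2\le2\sqrt n$. Rounding them toward zero to multiples of $\gamma/(4n)$ changes the matrix by at most $\gamma/4$ in spectral norm. There are at most $(17n^{7/2}/\gamma)^s$ possible rounded matrices. Each is within $3\gamma/4$ of the matrix it came from, so distinct labelings give distinct rounded matrices. Hence $P\le s\log_2(17n^{7/2}/\gamma)$, which completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of the Corollaries}

For Corollary~\ref{cor:regimes}, the first three parts follow from Theorem~\ref{thm:main}. Each choice of $\ell$ below satisfies $n\ge3\cdot8^\ell$ when $n$ is large.
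\begin{enumerate}
\item[(i)] Take $\ell=\lfloor\delta\ln n/(2\ln\ln n)\rfloor$. For large $n$ we have $8\ell\le\ln n$, so $(8\ell)^\ell\le n^{\delta/2}$. Also $\kappa=(\ln n)^{(6+o(1))/\delta}\le(\ln n)^{7/\delta}$, and hence $72\kappa^2\le n^{\delta/2}$.
\item[(ii)] Take $\ell=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$. Both $\ln\kappa$ and $\ell\ln(8\ell)$ are $O(\sqrt{\ln n\ln\ln n})$, so $72(8\ell)^\ell\kappa^2\le\Gamma$ for a suitable $C'$. In particular $\kappa\le\Gamma$.
\item[(iii)] Take $\ell=\lceil4/\delta\rceil$. Then $\kappa\le n^\delta$ for large $n$, and we may set $c_\delta=1/(72(8\ell)^\ell)$.
\item[(iv)] Fix a power of two $q\ge\max\{8,A+3\}$ and let $\gamma_A=(5q)^{-3}$. Apply~(\ref{eqn:core}) with $\ell=\lfloor\log_q(n/3)\rfloor$, $M=N$ and $\theta=1$. Here $N\ge n/(3q)$ and $K\ge\ell^{q-2}/(q-2)!$, so $NK/4\ge n(\ln n)^A$ for large $n$.
\end{enumerate}

For Corollary~\ref{cor:learning}, let $S$ be a shattered set of size $P$, so that every labeling of $S$ comes from a target. Choose the labeling uniformly at random. After at most $P/2$ samples, at least half of the labels are unseen, and these are independent uniform signs. The expected error is therefore at least $1/4$, which proves (i). In (ii), the $2^b$ Hamming balls of radius $P/4$ around the decoded labelings must cover $\{\pm1\}^P$. By eqn.~(\ref{eqn:entropy}), $b\ge0.18P\ge P/6$.

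For the lower bound of Corollary~\ref{cor:rademacher}, first let $p=\infty$. Corollary~\ref{cor:regimes}(ii) gives $P=\lceil n^2/\Gamma\rceil\le m$ unit vectors shattered with margin $1/\Gamma$. Repeat each of them $k=\lfloor m/P\rfloor\ge m/(2P)$ times, and let the remaining inputs be zero. Label each vector by the sign of the sum of its $k$ variables $\varepsilon_i$. By Khintchine's inequality this sum has expected absolute value at least $\sqrt{k/2}$. Thus
$$\mathcal R_m(n,\infty)\ge\frac{P\sqrt{k/2}}{\Gamma m}\ge\frac1{2\Gamma}\sqrt{\frac Pm}\ge\frac{n}{\Gamma^2\sqrt m}$$
once $\Gamma\ge4$. For finite $p$, multiply both matrices by $n^{-1/p}$. Their Schatten $p$-norms become at most one, and the output is multiplied by $n^{-2/p}$.

For the upper bound, Theorem~1 of~\cite{GRS18} states that ReLU networks with $d$ weight matrices, of Frobenius norms at most $M_1,\dots,M_d$, have Rademacher complexity at most $(\sqrt{2d\ln2}+1)M_1\cdots M_d/\sqrt m$ on the unit ball. We apply it with $d=3$, $M_1=M_2=n^{1/2-1/p}$ and $M_3=1$.

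\end{document}
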